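\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Rb{{\bf R}}
\def\Lb{{\bf L}}
\def\E{{\bf E}}
\def\Pb{{\bf P}}
\def\Qb{{\bf Q}}
\def\D{\mathbb{D}}
\def\A{\mathbb{A}}
\def\G{\mathbb{G}}
\def\I{\mathbb{I}}
\def\g{\gamma}
\def\e{\varepsilon}
\def\la{\lambda}
\def\iy{\infty}
\def\n{\medskip\noindent}
\def\done{\hfill$\square$\medskip}

\begin{document}

\title{On the exact minimax risk for analytic densities in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density $f$ on $\Rb$ that is analytic in a strip is estimated from $n$ independent observations under $\Lb_p$-risk, $1\le p<\iy$. Stepanova (2011) obtained an upper bound on the local minimax risk and conjectured that it is sharp. This conjecture is proved. Moreover, her moment assumption is replaced by the necessary and sufficient condition $f\in\Lb_{p/2}$, and her vicinities by $\Lb_{p/2}$-vicinities. For $p>2$ the bound cannot be made global: every estimator loses a factor of at least $\sqrt2$, which disproves the conjecture of Guerre and Tsybakov (1998) with density-dependent normalization. For $p<2$ the minimax rate is found under a moment condition of any order, with the exact constant at the critical order.
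\end{abstract}

\section{Introduction}
We observe independent random variables $X_1,\ldots,X_n$ whose common density $f$ continues analytically from $\Rb$ to a strip of half-width $\g$. The error of an estimator $\tilde f_n$ is measured in $\Lb_p=\Lb_p(\Rb)$, $1\le p<\iy$. Let ${\cal L}$ be the set of non-decreasing functions $l$ on $[0,\iy)$ that vanish at $0$, are continuous at $1$, and grow at most exponentially. For $l\in{\cal L}$, a set of densities ${\cal C}$, and a normalization $\varphi_n$ that may depend on $f$, put
$$R_n(\tilde f_n,{\cal C},\varphi_n)=\sup_{f\in{\cal C}}\E_f\, l(\varphi_n^{-1}\|\tilde f_n-f\|_p),\qquad
R_n({\cal C},\varphi_n)=\inf_{\tilde f_n}R_n(\tilde f_n,{\cal C},\varphi_n).$$
The normalization of main interest is
\begin{equation}\label{psi}
\psi_n=\psi_n(f)=M_p\left(\frac{N\|f\|_{p/2}}{\pi n}\right)^{1/2},\quad N=\frac{\log n}{2\g},\quad M_p=(\E|{\cal N}(0,1)|^p)^{1/p}.
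\end{equation}

Rates of convergence for analytic densities go back to Ibragimov and Hasminskii (1980). In Gaussian white noise, the exact $\Lb_p$-constants were found by Guerre and Tsybakov (1998) and, in several variables, by Levit and Stepanova (2004). For densities, the exact constant for $p=2$ is due to Schipper (1996), and Efromovich (2008) attains it adaptively. Guerre and Tsybakov (1998, Remark 5) proposed an answer for all $p\ge2$. In the formulation of Stepanova (2011), which we follow, it reads
\begin{equation}\label{GT}
\lim_{n\to\iy}R_n(\A,\psi_n)=\lim_{n\to\iy}R_n(f_n^*,\A,\psi_n)=l(1),
\end{equation}
where $\A$ is defined in Section 2 and $f_n^*$ is the estimator with kernel $\sin(Nx)/(\pi x)$. Mason (2009) showed that the risk of $f_n^*$ has this limit at each fixed $f$. Stepanova (2011) constructed an estimator $f_n$ such that, for $1\le p<\iy$,
\begin{equation}\label{St}
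\lim_{{\cal V}\searrow f_0}\limsup_{n\to\iy}R_n(f_n,{\cal V},\psi_n)\le l(1).
\end{equation}
Her vicinities ${\cal V}$ control the values of $f$ on the boundary of the strip and, when $p<2$, a moment of order $\la>(2-p)/p$. She left the matching lower bound as a conjecture.

Theorem 1 of this paper proves that lower bound for all $p$ and at every point of the class. It also extends (\ref{St}) to $\Lb_{p/2}$-vicinities of any $f_0\in\Lb_{p/2}$, and shows that this condition on $f_0$ is necessary. Two further theorems treat sets that do not shrink. By Theorem 2, for $p>2$ the value $l(1)$ persists on $\{\|f\|_{p/2}\ge n^{-o(1)}\}$, the exact constant is multiplied by $\sqrt{1+a}$ on $\{\|f\|_{p/2}\ge n^{-a}\}$, $a<1-2/p$, and (\ref{GT}) is false. The conjecture becomes true if $\psi_n$ is replaced by its supremum over $\A$. Theorem 3 covers $p<2$ and moments of every order. For example, on a ball of radius $L$ defined by the first moment, the minimax $\Lb_1$-risk is asymptotically $\pi^{-1}(L/(\g n))^{1/2}\log n$.

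For classes of finite smoothness, the role of $\|f\|_{p/2}$ was noticed by Bretagnolle and Huber (1979), and the influence of tails on rates was studied by Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). Like Mason (2009), we base the upper bounds on moment inequalities and on Talagrand's results. Gaussian priors are customary in lower bounds for analytic classes (see Guerre and Tsybakov (1998)). We combine such a prior with the log-concavity of the posterior, so that only one-dimensional normal approximations are needed.

Sections 2 and 3 describe the classes and the estimators. The results are formulated in Section 4 and deduced from four lemmas in Section 5. Sections 6 and 7 contain the proofs of the lemmas and of the propositions behind them. Throughout, $r=p/2$, $1/p+1/p'=1$, and $n$ is large. The positive constants $C,c$ do not depend on $n$, $x$, or $f$.

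\section{Analytic functional classes}
\subsection{Classes of density functions}
Write $\hat h(t)=\int h(x)e^{-itx}dx$ and let $G(x)=(2\g\cosh(\pi x/2\g))^{-1}$, so that $\hat G(t)=1/\cosh\g t$. Denote by $\D=\D(\g,p,M)$ the set of densities
$$f=G*u_f,\qquad \|u_f\|_p\le M.$$
This is the class of Stepanova (2011) with no tail conditions. For $p=1$ we assume $M\ge1$, since otherwise it is empty. If $h$ is real on $\Rb$, analytic near the strip $|{\rm Im}\,z|\le\g$, and $O(|z|^{-2})$ in it, then a shift of the contour gives $h=G*u_h$ with $u_h={\rm Re}\,h(\cdot+i\g)$.

The class $\A=\A(\g,M)$ consists of the densities that are bounded and analytic in the strip and satisfy $\|f(\cdot+i\g)\|_2^2\le M$. We use it only for $p\ge2$. By the Paley--Wiener theorem,
\begin{equation}\label{PW}
\int|\hat f(t)|^2e^{2\g|t|}dt\le4\pi M,\qquad f\in\A.
\end{equation}
Both classes are convex and uniformly bounded, and $\|f'\|_\iy\le M\|G'\|_{p'}$ on $\D$. In particular, $\|f\|_r\le C$ if $p\ge2$, and $\int f^r\ge\|f\|_\iy^{r-1}\ge c$ if $p<2$.

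\subsection{Reference densities and vicinities}
Fix an integer $m\ge2$, let $q$ be the density proportional to $(1+x^2/t_0^2)^{-m}$, and put $q_T(x)=q(x/T)/T$. As $t_0\to\iy$, we have $q_T(x+i\g)/q_T(x)\to1$ uniformly in $x$ and $T\ge1$. We fix $t_0>\g$ so large that, for $T\ge1$,
\begin{equation}\label{q}
\begin{gathered}
q_T(x)/2\le{\rm Re}\,q_T(x+i\g)\le|q_T(x+i\g)|\le2q_T(x),\\
\|q_T(\cdot+i\g)\|_2\le\sqrt M/2,\qquad \|q_T(\cdot+i\g)\|_p\le M/2\ \mbox{ if }p>1.
\end{gathered}
\end{equation}
Let ${\cal S}$ be the set of real Schwartz functions with compactly supported Fourier transform. Such a function is entire, and is a Schwartz function on each horizontal line. There is $c_0>0$ such that, for $h\in{\cal S}$ with $\int h=0$,
\begin{equation}\label{P}
|h|+|h(\cdot+i\g)|\le c_0q\quad\Longrightarrow\quad q+h\in\D\cap\A.
\end{equation}
For $\A$, and for $\D$ with $p>1$, this is the triangle inequality. For $p=1$ we have $u_{q+h}\ge0$, whence $\|u_{q+h}\|_1=\int(q+h)=1\le M$.

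Given $f_0\in\D$, define large and small vicinities by
\begin{align*}
{\cal V}_\delta&=\textstyle\{f\in\D:\ \int|f-f_0|^{p/2}\le\delta\},\\
{\cal U}_\delta&=\{f\in\D:\ \|u_f-u_{f_0}\|_p\le\delta,\ |f-f_0|\le\delta(f_0+q)\}.
\end{align*}
If $f_0\in\Lb_{p/2}$, each ${\cal V}_\delta$ contains some ${\cal U}_{\delta'}$. For $\la>0$ put
$$\rho_\la(f,g)=\|u_f-u_g\|_p+\int|x|^\la|f(x)-g(x)|\,dx,\qquad \la_p=\frac{2-p}p.$$
Whenever $\la$ is in use, we take $2m>\la+1$. The topology in (\ref{St}) is given by $\rho_\la$, $\la_p<\la\le2$, if $p<2$, and by $\|u_f-u_g\|_p+\|f-g\|_{p/2}$ if $p\ge2$. Each of its vicinities contains some ${\cal U}_\delta$, and each ${\cal V}_\delta$ contains one of its vicinities (by H\"older's inequality if $p<2$).

\section{Kernel-type estimators}
\subsection{The kernels and their approximation properties}
For $W\ge2$ and $W'=W^2/(W-1)$, consider the Fej\'er-type kernel
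$$k_W(x)=\frac{\cos Wx-\cos W'x}{\pi(W'-W)x^2}.$$
Its Fourier transform lies in $[0,1]$, equals $1$ on $[-W,W]$, and vanishes for $|t|\ge W+2$. Also $|k_W(x)|\le C\min(W,|x|^{-1},x^{-2})$. Hence
\begin{equation}\label{k}
\begin{gathered}
W/\pi\le\|k_W\|_2^2\le(W+2)/\pi,\qquad \|k_W\|_p\le CW^{1-1/p}\quad(p>1),\\
\|k_W\|_1+\int|x|k_W^2(x)\,dx\le C\log W.
\end{gathered}
\end{equation}
We also fix $K\in{\cal S}$ with $\I_{[-1,1]}\le\hat K\le\I_{[-2,2]}$ and put $K_W(x)=WK(Wx)$. For $\kappa=k_W$ or $K_W$, and $f$ in either class,
\begin{equation}\label{bias}
\|\kappa*f-f\|_p+\|\kappa*f-f\|_\iy\le C\|\kappa\|_1e^{-\g W}.
\end{equation}
On $\A$ this follows, even without the factor $\|\kappa\|_1$, from (\ref{PW}) and the Hausdorff--Young and H\"older inequalities. On $\D$, take a smooth $\chi$ equal to $0$ on $(-\iy,-1]$ and to $1$ on $[0,\iy)$, and define $H$ by $\hat H(t)=\chi(|t|-W)\hat G(t)$. Since $\|\hat H\|_1+\|\hat H''\|_1\le Ce^{-\g W}$, we have $|H(x)|\le Ce^{-\g W}/(1+x^2)$. It remains to apply Young's inequality to $f-\kappa*f=(H-\kappa*H)*u_f$.

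\subsection{Definition of the estimators}
For a kernel $\kappa$, write
$$f_n[\kappa](x)=\frac1n\sum_{i=1}^n\kappa(x-X_i),\qquad \xi_\kappa=f_n[\kappa]-\kappa*f.$$
The estimator in (\ref{St}) is $f_n=f_n[k_N]$. For $p>1$ let $\bar f_n=f_n$. For $p=1$ let $\bar f_n(x)=f_n(x)$ if $|x|\le\log N$, and $\bar f_n(x)=f_n[K_N](x)$ otherwise.

\section{Main results}
\textbf{Theorem 1.} {\it Let $1\le p<\iy$, $f_0\in\D$, and $l\in{\cal L}$.

{\rm(a)} If $f_0\in\Lb_{p/2}$, then
$$\liminf_{n\to\iy}R_n({\cal U}_\delta,\psi_n)\ge l(1)\ \mbox{ for all }\delta>0,\qquad
\lim_{\delta\to0}\limsup_{n\to\iy}R_n(\bar f_n,{\cal V}_\delta,\psi_n)=l(1).$$

{\rm(b)} If $f_0\notin\Lb_{p/2}$, then for all $\delta>0$}
$$(n/\log n)^{1/2}\inf_{\tilde f_n}\sup_{f\in{\cal U}_\delta}\E_f\|\tilde f_n-f\|_p\to\iy.$$

Thus the local minimax risk equals $l(1)$ for every system of vicinities between ${\cal U}_\delta$ and ${\cal V}_\delta$, and in particular for the one in (\ref{St}). The next theorem shows how far the localization can be relaxed when $p\ge2$.

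\n\textbf{Theorem 2.} {\it Let $2\le p<\iy$, $l\in{\cal L}$, and $\G=\D$ or $\G=\A$. Put $\G_n=\{f\in\G:\|f\|_{p/2}\ge v_n\}$, where $v_n\to0$ and $\log(1/v_n)/\log n\to a$.

{\rm(a)} If $a=0$, then $R_n(\G_n,\psi_n)\to l(1)$. Also $R_n(\G,\sup_{g\in\G}\psi_n(g))\to l(1)$.

{\rm(b)} If $0<a<1-2/p$ and $l(x)=x^s$, $0<s\le p$, then $R_n(\G_n,\psi_n)\to l(\sqrt{1+a})$.

{\rm(c)} If $p>2$, then
$$\liminf_{n\to\iy}R_n(\G,\psi_n)\ge\lim_{x\uparrow\sqrt2}l(x).$$
For $l(x)=x^s$, $0<s\le p$, the corresponding upper limit is finite.}

\n\textbf{Remark 1.} By (c), the minimax value in (\ref{GT}) is wrong for every $p>2$. For $l(x)=x$ one even has $R_n(f_n^*,\A,\psi_n)=\iy$. Indeed, fix $n$, take $f=q_T$, and let $T\to\iy$. Then $\psi_n(f)$ and $\|f\|_p$ tend to zero, while the observations move apart and $\|f_n^*\|_p$ tends in probability to a positive constant.

\medskip
For $p<2$ the answer depends on the order of the moment.

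\n\textbf{Theorem 3.} {\it Let $1\le p<2$, with $M>1$ if $p=1$, and let $l\in{\cal L}$ and $\la,L>0$. Suppose that $f_0\in\D$ and $\int|x|^\la f_0(x)\,dx<\iy$, and put ${\cal B}=\{f\in\D:\rho_\la(f,f_0)\le L\}$.

{\rm(a)} If $\la>\la_p$, then $R_n({\cal B},\psi_n)$ and $R_n(\bar f_n,{\cal B},\psi_n)$ tend to $l(1)$.

{\rm(b)} If $\la=\la_p$, then $R_n({\cal B},\psi_n^\circ)$ and $R_n(f_n,{\cal B},\psi_n^\circ)$ tend to $l(1)$, where
$$\psi_n^\circ=M_p\,p^{1/p-1/2}\left(\frac L{2\pi\g n}\right)^{1/2}(\log n)^{1/p}.$$

{\rm(c)} If $\la<\la_p$, then}
$$\inf_{\tilde f_n}\sup_{f\in{\cal B}}\E_f\|\tilde f_n-f\|_p\asymp\left(\frac{\log n}n\right)^{1-\frac1{p(1+\la)}}.$$

\n\textbf{Remark 2.} We do not determine the exact constants in Theorems 2(c) and 3(c).

\section{Proofs of Theorems 1--3}
We rely on four lemmas, which are established in Section 6. The first three give upper bounds.

\n\textbf{Lemma 1.} {\it Let $p\ge2$, and let $v_n>0$ be a bounded sequence with $\log(1/v_n)/\log n\to a$, where $a=0$ or $0<a<1-2/p$. Put
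$$W=\frac{\log(n/v_n)}{2\g}+O(1),\qquad \varphi_n=M_p\left(\frac{W\max(\|f\|_r,v_n)}{\pi n}\right)^{1/2}.$$
Then $\limsup R_n(f_n[k_W],\G,\varphi_n)\le l(1)$ for $l(x)=x^s$, $0<s\le p$, and, if $a=0$, for all $l\in{\cal L}$. Here $\varphi_n$ may be multiplied by any sequence tending to $1$.}

\n\textbf{Lemma 2.} {\it Let $p<2$, $\delta>0$, and let ${\cal C}\subset\D$ satisfy $\lim_{B\to\iy}\sup_{f\in{\cal C}}\int_{|x|>B}f^r\le\delta$. Then $\limsup R_n(\bar f_n,{\cal C},\psi_n)\le l(1+C\delta)$, where $C$ does not depend on ${\cal C}$ or $\delta$.}

\n\textbf{Lemma 3.} {\it In Theorem {\rm3(b)}, $\limsup R_n(f_n,{\cal B},\psi_n^\circ)\le l(1)$. In Theorem {\rm3(c)}, the estimator $f_n[K_N]$ attains the stated rate.}

\medskip
All the sharp lower bounds come from the fourth lemma.

\n\textbf{Lemma 4.} {\it Fix $p\ge1$ and $b,\eta>0$, and let $W\asymp\log n$. Let $g=g_n$ be bounded positive densities, and let $w=w_n\in{\cal S}\setminus\{0\}$ have Fourier transforms supported in $[-b,b]$. Suppose that
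\begin{equation}\label{wg}
w^2(x)\le g(x),\qquad (1+|x|/n)|w(x)|\le n^{1/2-2\eta}g(x),\qquad x\in\Rb.
\end{equation}
Let ${\cal H}_n$ be the set of $h\in{\cal S}$ such that $\int h=0$ and
\begin{equation}\label{H}
|h(x+iy)|\le n^{\eta-1/2}e^{Wy}(1+|x|/n)|w(x+iy)|,\qquad x\in\Rb,\ y\in\{0,\g\}.
\end{equation}
Then $|h|\le n^{-\eta}g$ on ${\cal H}_n$ and, with $\varphi_n=M_p(W/(\pi n))^{1/2}\|w\|_p$, for every $c<1$}
$$\inf_{\tilde f_n}\sup_{h\in{\cal H}_n}\Pb_{g+h}\{\|\tilde f_n-g-h\|_p\ge c\varphi_n\}\to1.$$

\n\textbf{Proof of Theorem 1.} For $p\ge2$, the upper bound follows from Lemma 1 with $v_n=\|f_0\|_r/2$ and $W=N$. For $p<2$, it follows from Lemma 2, since $f^r\le f_0^r+|f-f_0|^r$.

For the lower bounds, fix small $\e,\eta>0$ and put $g=(1-\e)f_0+\e q$. Take a smooth compactly supported $w_1$ with $|w_1|<\sqrt g$. Then $\sqrt g-|w_1|\ge c\sqrt q$, and $K_t*w_1\to w_1$ in the Schwartz topology as $t\to\iy$. Consequently,
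\begin{equation}\label{dense}
\sup\{\|w\|_p:\ w\in{\cal S},\ w^2\le g\}=\|\sqrt g\|_p=\|g\|_r^{1/2}\in(0,\iy].
\end{equation}
Fix a non-zero $w$ from this set and put $W=(1-4\eta)N$. Condition (\ref{wg}) holds because $g\ge\e q$ and $w$ decreases rapidly. Since $e^{\g W}=n^{1/2-2\eta}$, (\ref{H}) gives $|h|+|h(\cdot+i\g)|\le Cn^{-\eta}q$. By (\ref{P}) and convexity,
$$g+h=(1-\e)f_0+\e(q+h/\e)\in\D,\qquad h\in{\cal H}_n,$$
and these densities lie in ${\cal U}_\delta$ if $\e$ is small enough.

In case (a), $\psi_n(g+h)\sim\psi_n(g)$ uniformly on ${\cal H}_n$, and by (\ref{dense}) the ratio
$$\varphi_n/\psi_n(g)=(1-4\eta)^{1/2}\|w\|_p/\|\sqrt g\|_p$$
can be made arbitrarily close to $1$. Lemma 4 and the continuity of $l$ at $1$ give the result. In case (b), $\|w\|_p$ can be made arbitrarily large, and Lemma 4 applies again. \done

\n\textbf{Proof of Theorem 2.} The upper bounds in (a) and (b) are contained in Lemma 1; for the second claim in (a), use the constant sequence $v_n=\sup_\G\|f\|_r$. By (\ref{P}), the preceding construction works around any $f_0\in\G$, and its densities lie in $\G_n$ for large $n$. This gives the first lower bound in (a). Taking $\|f_0\|_r$ close to its supremum gives the second.

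Now let $p>2$, $0<a'<1$, and $0<4\eta<1-a'$. Since $r>1$, we can choose $T=T_n\ge1$ with $\|q_T\|_r=o(n^{-a'})$. Take a non-zero $w_0\in{\cal S}$ with $w_0^2\le q$, and put
$$g=n^{-a'}q+(1-n^{-a'})q_T,\qquad w=n^{-a'/2}w_0,\qquad W=(1+a'-4\eta)N.$$
Then $(1+|x|)|w|\le Cn^{a'/2}g$, so (\ref{wg}) holds. By (\ref{H}), $|h(\cdot+i\g)|\le Cn^{-\eta}q$ for $h\in{\cal H}_n$, and so $g+h\in\D\cap\A$ by (\ref{q}). Uniformly in $h$,
$$\|g+h\|_r\sim n^{-a'}\|q\|_r,\qquad \frac{\varphi_n}{\psi_n(g+h)}\to(1+a'-4\eta)^{1/2}\frac{\|w_0\|_p}{\|\sqrt q\|_p}.$$
By (\ref{dense}) for the density $q$, this limit can be made arbitrarily close to $\sqrt{1+a'}$. If $a'<a$, then $g+h\in\G_n$. Lemma 4 yields the lower bound in (b) as $a'\uparrow a$, and the one in (c) as $a'\uparrow1$.

For the last claim in (c) we shrink small values to zero, an idea used on the real line by Juditsky and Lambert-Lacroix (2004). Put
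$$\kappa=K_{2N},\quad \beta=\|\kappa\|_\iy/n,\quad F=f+|\kappa|*f,\quad \check f_n=f_n[\kappa]\,\I\{|f_n[\kappa]|>r\beta\}.$$
As $\|F\|_r\le C\|f\|_r$ and $\beta\asymp N/n$, it is enough to prove that
\begin{equation}\label{thr}
\E_f|\check f_n(x)-f(x)|^p\le C\beta^rF^r(x).
\end{equation}
By (\ref{bias}), $|\check f_n-f|\le|\xi_\kappa|+C\beta$. If $F(x)\ge\beta$, then (\ref{thr}) follows from Rosenthal's inequality, because $\xi_\kappa(x)$ has variance at most $\beta F(x)$ and summands bounded by $2\beta$. Suppose that $\mu=F(x)/\beta<1$. Then $|f_n[\kappa](x)|\le\beta S$, where $S=\sum_i|\kappa(x-X_i)|/\|\kappa\|_\iy$ has mean at most $\mu$. Chernoff's bound gives $\Pb_f(S\ge t)\le(e\mu/t)^t\le\mu^r(e/t)^t$ for $t\ge r$. Hence $\E_f|\check f_n(x)|^p\le C\beta^p\mu^r$. Since also $f^p(x)\le\beta^p\mu^r$, we get (\ref{thr}). \done

\n\textbf{Proof of Theorem 3.} (a) The ball ${\cal B}$ contains some ${\cal U}_\delta$, and by H\"older's inequality
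$$\sup_{f\in{\cal B}}\int_{|x|>B}f^r\le C\Big(\int_{|x|>B}|x|^{-\la/\la_p}dx\Big)^{1-r}\to0,\qquad B\to\iy.$$
So Theorem 1(a) and Lemma 2 apply.

By Lemma 3, only the lower bounds remain in (b) and (c). Put $g_0=(1-\e)f_0+\e q$. Then $\|u_{g_0}\|_p<M$, and $\rho_\la(g_0,f_0)\to0$ as $\e\to0$. Fix a small $\e$ and a number $0<L'<L-\rho_\la(g_0,f_0)$.

(b) Here $1+\la=2/p$. For $0<\eta<1/5$ put $T=n^{(1-5\eta)r}$, $c_n^2=L'/(2\log T)$, $W=(1-4\eta)N$, and
$$w(x)=c_n\int_{-T}^TK(x-t)(1+|t|)^{-1/p}dt.$$
Then $w\in{\cal S}$, and we may take $b=2$. The rapid decrease of $K(\cdot+iy)$ and the inequality $1+|x|\le(1+|t|)(1+|x-t|)$ show that, for every $j\ge1$,
\begin{equation}\label{w}
|w(x+iy)|\le C_jc_n(1+|x|)^{-1/p}(1+|x|/T)^{-j},\qquad y\in\{0,\g\}.
\end{equation}
By dominated convergence, $w(x)\sim c_n|x|^{-1/p}$ as $|x|\to\iy$, uniformly in $T\ge2|x|$. Together with (\ref{w}), this gives
\begin{equation}\label{wn}
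\int|x|^\la w^2(x)\,dx\to L',\qquad \|w\|_p\sim c_n(2\log T)^{1/p}.
\end{equation}
Define
$$g_1=w^2+c_n^2T^{-\la}q_T,\qquad \mu=\int g_1,\qquad g=(1-\mu)g_0+g_1.$$
By (\ref{q}), (\ref{w}), and (\ref{wn}), $\mu+\|u_{g_1}\|_p=O(c_n^2)\to0$ and $\int|x|^\la g_1\to L'$.

We have $g\ge w^2$ and $g(x)\ge c_n^2T^{-2/p}q(x/T)$. Use $|w|/g\le g^{-1/2}$ for $|x|\le T$, and (\ref{w}) with $j=2m+1$ for $|x|>T$. Since $T\le n$, we obtain
$$(1+|x|/n)|w(x)|/g(x)\le CT^{1/p}/c_n\le n^{1/2-2\eta},$$
which verifies (\ref{wg}). For $h\in{\cal H}_n$, we have $\int|x|^\la|h|\le Cn^{-\eta}$, and (\ref{H}) and (\ref{w}) give $\|u_h\|_p\le Cn^{-\eta}(\log n)^{1/p}$. Therefore $g+h\in{\cal B}$. Finally, by (\ref{wn}),
$$\varphi_n/\psi_n^\circ\to(1-4\eta)^{1/2}(1-5\eta)^{1/p-1/2}(L'/L)^{1/2}.$$
This limit can be made arbitrarily close to $1$, and Lemma 4 gives (b).

(c) Let $\Psi\in{\cal S}$ be a Meyer wavelet. Its integer translates are orthonormal, and $\hat\Psi$ is supported in $2\pi/3\le|t|\le8\pi/3$. For small positive constants $\e_0,\e_1,\e_2$, put
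$$W=\e_0\log n,\quad\tau=W/n,\quad T=\tau^{-1/(1+\la)},\quad J=\lfloor WT\rfloor,\quad\mu=\e_1\tau T=\e_1T^{-\la},$$
$$g=(1-\mu)g_0+\mu q_T,\qquad h_\omega(x)=\e_2\tau\sum_{j=1}^J\omega_j\Psi(Wx-j),\quad\omega\in\{0,1\}^J.$$
Then $\int h_\omega=0$ and $|h_\omega|\le C(\e_2/\e_1)\mu q_T\le\mu q_T$ if $\e_2/\e_1$ is small. By the Plancherel--P\'olya inequality,
$$\|h_\omega(\cdot+i\g)\|_p\le e^{9\g W}\|h_\omega\|_p\le Cn^{9\g\e_0}\tau T^{1/p}\to0$$
if $\e_0$ is small. Since $\int|x|^\la\mu q_T=\e_1\int|x|^\la q$, all the $g+h_\omega$ lie in ${\cal B}$ if $\e_1$ is small. The Kullback--Leibler divergence of the law of the sample under $g+h_\omega$ from that under $g$ is at most $n\int h_\omega^2/g\le C\e_2^2J/\e_1$.

If $F=\sum a_j\Psi(\cdot-j)$, then $a_j=\int F\Psi(\cdot-j)$, and H\"older's inequality gives $\sum|a_j|^p\le C\|F\|_p^p$. By the Varshamov--Gilbert bound, there are thus $k\ge2^{J/8}$ functions $h_\omega$ at $\Lb_p$-distance at least $c\e_2\tau T^{1/p}$ from each other and from $0$. For small $\e_2$ their divergences are at most $(\log k)/16$. By Fano's inequality (see Tsybakov (2009), Ch.\,2), the minimax risk is at least a constant times $\tau T^{1/p}$, which is the required rate. \done

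\section{Proofs of Lemmas}
\subsection{Propositions}
The following three statements are proved in Section 7. The first two bound the stochastic error at a point.

\n\textbf{Proposition 1.} {\it Let $\sigma^2(x)=(\kappa^2*f)(x)/n$ and $\beta=\|\kappa\|_\iy/n$. For every $\e>0$ there is $C_\e=C(p,\e)$ such that
$$\E_f|\xi_\kappa(x)|^p\le(1+\e)M_p^p\sigma^p(x)+C_\e\begin{cases}\beta^{p-2}\sigma^2(x),&p>2,\\ \beta^p,&p<2.\end{cases}$$
For $p\le2$ we also have $\E_f|\xi_\kappa(x)|^p\le\min\{\sigma^p(x),\,Cn^{1-p}(|\kappa|^p*f)(x)\}$.}

\n\textbf{Proposition 2.} {\it Let $\kappa=k_N$, $\alpha=1$ if $1<p<2$, and $\kappa=K_N$, $\alpha=2$ if $p=1$. Put $\Gamma(x)=N(1+N|x|)^{-\alpha p}$. Then, for all $f\in\D$ and $x\in\Rb$,}
$$\E_f|\xi_\kappa(x)|^p\le C(N/n)^r(\Gamma*f^r)(x).$$

The power $r<1$ stands inside the convolution here, and this is what makes moment assumptions unnecessary. The third statement passes from means to general losses.

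\n\textbf{Proposition 3.} {\it Let $\tilde f_n=n^{-1}\sum_iH_n(\cdot,X_i)$ and
$$U=\sup_y\|H_n(\cdot,y)\|_p,\qquad V=\sup_{\|\phi\|_{p'}\le1}\E_f\Big(\int\phi(x)H_n(x,X_1)\,dx\Big)^2\le U^2.$$
Suppose that, for a constant $c$ and uniformly in $f\in{\cal C}$,
$$\E_f\|\tilde f_n-\E_f\tilde f_n\|_p\le(c+o(1))\varphi_n,\qquad \|\E_f\tilde f_n-f\|_p+\sqrt{V/n}+U/n=o(\varphi_n).$$
Then $\limsup R_n(\tilde f_n,{\cal C},\varphi_n)\le\lim_{x\downarrow c}l(x)$ for all $l\in{\cal L}$.}

\subsection{Proofs of Lemmas 1--4}
\textbf{Proof of Lemma 1.} Let $\kappa=k_W$. By Young's inequality, $\|\kappa^2*f\|_r\le\|\kappa\|_2^2\|f\|_r$. So Proposition 1 and (\ref{k}) give
$$\E_f\|\xi_\kappa\|_p^p\le(1+\e+o(1))\varphi_n^p+C_\e(W/n)^{p-1}.$$
For $p=2$ the last term is not needed. For $p>2$ its ratio to $\varphi_n^p$ is at most $C(W/n)^{r-1}v_n^{-r}\to0$. By (\ref{bias}), the bias is at most $C(v_n/n)^{1/2}\log W=o(\varphi_n)$. This settles the power losses.

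Let $a=0$. In Proposition 3, $U\le CW$, so $U/n=o(\varphi_n)$. If $\|\phi\|_{p'}\le1$, the H\"older and Hausdorff--Young inequalities give
$$\|\kappa*\phi\|_2^2\le\int_{|t|\le W+2}|\hat\phi(t)|^2dt\le CW^{1-2/p}.$$
Put $\Omega=2+\g^{-1}|\log v_n|=o(W)$. By (\ref{bias}) and H\"older's inequality,
$$\|f\|_\iy\le\|K_\Omega*f\|_\iy+Cv_n\le C\Omega^{2/p}\max(\|f\|_r,v_n).$$
Hence $V/n\le C(\Omega/W)^{2/p}\varphi_n^2=o(\varphi_n^2)$, and Proposition 3 applies with $c=1$. \done

\n\textbf{Proof of Lemma 2.} Put $B=\log N$, and recall that $\psi_n^p\ge c(N/n)^r$. Since $\|f'\|_\iy\le C$, (\ref{k}) gives $k_N^2*f\le(N+2)f/\pi+C\log N$. By Proposition 1,
$$\int_{|x|\le B}\E_f|\xi_{k_N}|^p\le(1+\e+o(1))\psi_n^p+C_\e B\{(n^{-1}\log N)^r+(N/n)^p\},$$
and the last term is $o(\psi_n^p)$. Next, $\int\Gamma\le C$ and $\int_{|x|>1}\Gamma\to0$. So, for the kernel $\kappa$ of Proposition 2,
$$\int_{|x|>B}\E_f|\xi_\kappa|^p\le C(N/n)^r\Big(\int_{|x|>B-1}f^r+o(1)\int f^r\Big)\le(C\delta+o(1))\psi_n^p.$$
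Thus $\E_f\|\bar f_n-\E_f\bar f_n\|_p\le(1+C\delta+o(1))\psi_n$. The bias is $O(n^{-1/2}\log N)$, and $U\le CN^{1-1/p}\log N=o(\sqrt N)$. Proposition 3 completes the proof. \done

\n\textbf{Proof of Lemma 3.} Let $\kappa=k_N$ in case (b) and $\kappa=K_N$ in case (c). Put $\tau=N/n$, $T=\tau^{-1/(1+\la)}$, and $F=\kappa^2*f/\|\kappa\|_2^2$. Given $\e>0$, choose $B$ with $\int_{|x|>B}|x|^\la f_0\le\e$, and let $d(x)=\e+(|x|-B)_+^\la$. As $\la\le1$, we have $d(x+y)\le d(x)+|y|^\la$. The first absolute moment of the density $\kappa^2/\|\kappa\|_2^2$ tends to zero. Hence $\int d(x)F(x)\,dx\le L+3\e$ for all $f\in{\cal B}$. By Proposition 1 and H\"older's inequality,
\begin{equation}\label{in}
\int_{-T}^T\E_f|\xi_\kappa|^p\le(1+\e)M_p^p\Big(\frac{(L+3\e)\|\kappa\|_2^2}n\Big)^r\Big(\int_{-T}^Td^{-1/\la_p}\Big)^{1-r}+C_\e\tau^pT.
\end{equation}
The last bound of Proposition 1, Markov's inequality, and $|\kappa(x)|\le Cx^{-2}$ give
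\begin{align}
\int_{|x|>T}\E_f|\xi_\kappa|^p&\le Cn^{1-p}\Big(\|\kappa\|_p^p\,\Pb_f(|X_1|>T/2)+\int_{|x|>T/2}|\kappa|^p\Big)\nonumber\\
&\le Cn^{1-p}(\|\kappa\|_p^p+1)T^{-\la}.\label{out}
\end{align}

In case (c), the integral of $d^{-1/\la_p}$ is $O(T^{1-\la/\la_p})$, so (\ref{in}) and (\ref{out}) are both $O(\tau^pT)$. The bias is $O(n^{-1/2})=o(\tau T^{1/p})$, and the claim follows.

In case (b), that integral is asymptotic to $2\log T\sim p\log n$. The first term in (\ref{in}) is therefore asymptotic to $(1+\e)(1+3\e/L)^r(\psi_n^\circ)^p$. As $\tau^pT=\tau^r$, the other terms are $O(\tau^r\log N)=o((\psi_n^\circ)^p)$. The bias and $U$ are bounded as in Lemma 2, and Proposition 3 applies with $c=1$. \done

The proof of Lemma 4 uses the following consequence of the contraction theorem of Caffarelli (2000) and of Gaussian concentration.

\n\textbf{Fact 1.} {\it Let $\theta\in\Rb^d$ have a log-concave density with respect to the standard normal law. If $F$ is $\ell$-Lipschitz, then $\E|F(\theta)-\E F(\theta)|^p\le C_p\ell^p$, where $C_p$ depends on $p$ only.}

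\n\textbf{Proof of Lemma 4.} The inequality $|h|\le n^{-\eta}g$ is immediate from (\ref{wg}) and (\ref{H}). Fix $c'$ and $A>0$ such that $c<c'<A/\sqrt{1+A^2}$.

\n\textbf{Step 1: the prior.} Let $\phi_1,\phi_2,\ldots$ be an orthonormal basis of the space of real functions in $\Lb_2$ whose Fourier transforms vanish outside $\{b\le|t|\le W\}$. By Parseval's identity, for $y\ge0$,
\begin{equation}\label{rk}
\sum_j\phi_j^2(x)=\frac{W-b}\pi,\qquad\sum_j|\phi_j^{(k)}(x+iy)|^2\le W^{2k+1}e^{2Wy},\quad k=0,1.
\end{equation}
By monotone convergence, we can choose $d=d_n$ so that $\Sigma=(\sum_{j\le d}\phi_j^2)^{1/2}$ satisfies $\|w\Sigma\|_p\sim(W/\pi)^{1/2}\|w\|_p$. For $\theta\in\Rb^d$ put
$$\zeta_\theta=\sum_{j\le d}\theta_j\phi_j,\qquad f_\theta=g+An^{-1/2}w\zeta_\theta,$$
and consider the symmetric convex set
$$\Theta=\{\theta:\ A|\zeta_\theta(x+iy)|\le n^\eta e^{Wy}(1+|x|/n)\mbox{ for }x\in\Rb,\ y\in\{0,\g\}\}.$$
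By Plancherel's theorem $\int w\zeta_\theta=0$. Thus $f_\theta-g\in{\cal H}_n$ for $\theta\in\Theta$.

The standard normal measure of $\frac12\Theta$ tends to $1$. Indeed, let $\theta$ be standard normal and $F=e^{-Wy}\zeta_\theta(\cdot+iy)$. We have $\max_{[j,j+1]}|F|\le\int_j^{j+1}(|F|+|F'|)$, and by (\ref{rk}) the $k$th moment of this integral is at most $C_kW^{3k/2}$. Summing over $j$ gives
$$\E\sup_x\{|F(x)|/(1+|x|/n)\}^k\le C_knW^{3k/2},\qquad k\ge2,$$
and Markov's inequality with $k>1/\eta$ proves the claim.

From now on, $\theta$ is standard normal conditioned on $\Theta$, and $X=(X_1,\ldots,X_n)$ is drawn from $f_\theta$. Denote their joint law by $\Qb$, and its expectation by $\E$. The posterior density is
$$\pi_X(\theta)\propto e^{-|\theta|^2/2}\,\I_\Theta(\theta)\prod_if_\theta(X_i).$$
Since $f_\theta$ is affine in $\theta$, Fact 1 applies to it.

\n\textbf{Step 2: one direction.} Let $E_n$ be events determined by $X$, with $\Qb(E_n)$ bounded away from zero along a subsequence. We claim that along this subsequence, for any unit vectors $v=v(n)\in\Rb^d$ and any statistics $a_n(X)$,
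\begin{equation}\label{one}
\liminf\E\big(|\langle\theta,v\rangle-a_n(X)|^p\mid E_n\big)\ge M_p^p(1+A^2)^{-p/2}.
\end{equation}
In proving this we may pass to further subsequences. Since $w^2\le g$ and $\|\zeta_v\|_2=1$, we may assume that
$$1+A^2\int w^2\zeta_v^2/g\to J\in[1,1+A^2].$$
Put $Y_i=An^{-1/2}(w\zeta_v/f_\theta)(X_i)$. Given $\theta$, these variables are independent and centered. By (\ref{wg}) and (\ref{rk}), $|Y_i|\le Cn^{-2\eta}\sqrt W\to0$, and the sum of their variances tends to $J-1$ uniformly on $\Theta$. Hence $\sum Y_i^2\to J-1$ in probability, and by Lindeberg's theorem $S_n=\sum Y_i-\langle\theta,v\rangle$ converges in law to ${\cal N}(0,J)$.

For fixed $s\in\Rb$, let $\Lambda_s=\pi_X(\theta+sv)/\pi_X(\theta)$. By (\ref{rk}), $sv\in\frac12\Theta$, so $\theta+sv\in\Theta$ with probability tending to $1$. On that event,
\begin{equation}\label{LAN}
\log\Lambda_s=-s\langle\theta,v\rangle-s^2/2+\sum_i\log(1+sY_i)=sS_n-s^2J/2+o_{\Qb}(1).
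\end{equation}
Pass to a subsequence along which $(\I_{E_n},S_n)$ converges in law to some $(I,S)$. As $\E(\Lambda_s\mid X)\le1$, Fatou's lemma and (\ref{LAN}) give
$$\E Ie^{sS-s^2J/2}\le\E I,\qquad\E(1-I)e^{sS-s^2J/2}\le\E(1-I).$$
The left-hand sides add up to $1$, and so do the right-hand sides. Both are therefore equalities for every $s$, and the law of $S$ given $I=1$ is again ${\cal N}(0,J)$.

We now use a two-point argument in the manner of Le Cam. Put $D=\langle\theta,v\rangle-a_n(X)$. For $t>0$, the change of variable $\theta\mapsto\theta+2tv$ gives
$$\Qb(|D|\ge t\mid X)=\int_{D\le-t}\pi_X(\theta)\,d\theta+\int_{D>-t}\pi_X(\theta+2tv)\,d\theta\ge\E(\min(1,\Lambda_{2t})\mid X).$$
Consequently,
$$\liminf\Qb(|D|\ge t\mid E_n)\ge\E\min(1,e^{2tS-2t^2J})=\Pb(|{\cal N}(0,1)|\ge t\sqrt J).$$
Multiplying by $pt^{p-1}$, integrating, and using Fatou's lemma, we obtain (\ref{one}). Since $v$ and $a_n$ were arbitrary, (\ref{one}) holds uniformly in them.

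\n\textbf{Step 3: concentration.} Take any sequence of estimators with values in $\Lb_p$, and put $\Delta=\|\tilde f_n-f_\theta\|_p$. Since $w=K_b*w$, Young's inequality gives $\|w\|_{2p}\le C\|w\|_p$. Also $\|\zeta_\theta\|_2=|\theta|$ and $\|\zeta_\theta\|_\iy\le\sqrt W|\theta|$. Hence
$$\|w\zeta_\theta\|_p\le\|w\|_{2p}\|\zeta_\theta\|_{2p}\le C\|w\|_pW^{1/2-1/(2p)}|\theta|,$$
and $\Delta$ is Lipschitz in $\theta$ with constant $CW^{-1/(2p)}\varphi_n$. By Fact 1, for every $X$,
\begin{equation}\label{conc}
\E\big(|\Delta-\E(\Delta\mid X)|^p\mid X\big)\le CW^{-1/2}\varphi_n^p.
\end{equation}
Let $E_n=\{\E(\Delta\mid X)\le c'\varphi_n\}$, and suppose that $\Qb(E_n)$ is bounded away from zero along a subsequence. Then (\ref{conc}) gives $\E(\Delta^p\mid E_n)\le(c'+o(1))^p\varphi_n^p$. On the other hand,
$$f_\theta(x)=g(x)+An^{-1/2}w(x)\Sigma(x)\langle\theta,v_x\rangle$$
for a unit vector $v_x$. Applying (\ref{one}) at each $x$ and integrating, we get
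$$\E(\Delta^p\mid E_n)\ge(1-o(1))\left(\frac A{\sqrt{1+A^2}}\right)^p\varphi_n^p,$$
which contradicts the choice of $A$. So $\Qb(E_n)\to0$. By (\ref{conc}) and Markov's inequality, $\Qb(\Delta\ge c\varphi_n)\to1$, and the lemma follows. \done

\section{Proofs of Propositions}
\textbf{Proof of Proposition 1.} The variable $\xi=\xi_\kappa(x)$ is a sum of independent centered terms bounded by $2\beta$, and its variance $s^2$ is at most $\sigma^2(x)$. Along any sequence of such sums with $s/\beta\to\iy$, the ratio $\xi/s$ is asymptotically standard normal by Lindeberg's theorem, and each of its moments is bounded by Rosenthal's inequality. So there is $R=R(p,\e)$ such that $\E|\xi|^p\le(1+\e)M_p^ps^p$ whenever $s\ge R\beta$.

Let $s<R\beta$. For $p>2$, Rosenthal's inequality gives $\E|\xi|^p\le C(s^p+\beta^{p-2}s^2)\le C_\e\beta^{p-2}s^2$. For $p<2$ we have $\E|\xi|^p\le s^p\le R^p\beta^p$.

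The last claim follows from Jensen's inequality and from the inequality $\E|\sum Z_i|^p\le2\sum\E|Z_i|^p$ of von Bahr and Esseen (1965), valid for independent centered $Z_i$ and $1\le p\le2$. \done

\n\textbf{Proof of Proposition 2.} In both cases $|\kappa(x)|\le CN(1+N|x|)^{-\alpha}$. Fix $x$, and put $\tau=N/n$ and $Q=(\Gamma*f^r)(x)$. Write $\xi_\kappa(x)=\xi'+\xi''$, where the centered sums $\xi'$ and $\xi''$ are formed from $\kappa(x-X_i)\I\{f(X_i)\le\tau\}$ and $\kappa(x-X_i)\I\{f(X_i)>\tau\}$. On $\{f\le\tau\}$ we have $f\le\tau^{1-r}f^r$, so the von Bahr--Esseen inequality gives
$$\E|\xi'|^p\le C\tau^{p-1}\tau^{1-r}Q=C\tau^rQ.$$
Next, let $\Phi(y)=f(y)\I\{f(y)>\tau\}(1+N|x-y|)^{-2\alpha}$. Then $N\int\Phi^r\le Q$ and
$$\E|\xi''|^2\le C\tau N\int\Phi\le C\tau(\sup\Phi)^{1-r}Q.$$
We shall show that
\begin{equation}\label{Pe}
(\sup\Phi)^r\le CQ.
\end{equation}
This gives $\E|\xi''|^p\le(C\tau Q^{1/r})^r\le C\tau^rQ$, as required.

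The proof of (\ref{Pe}) adapts the maximal function argument of Peetre (1975). We may assume that $\sup\Phi>0$. Choose $y$ with $\Phi(y)\ge\frac12\sup\Phi$. Then $f(y)>\tau$ and, for all $z$,
$$f(z)\le\tau+2\Phi(y)(1+N|x-z|)^{2\alpha}\le3f(y)(1+N|z-y|)^{2\alpha}.$$
As $K'$ decreases rapidly, it follows that $|(K_{4N}*f)'(z)|\le CNf(y)$ for $|z-y|\le1/N$. By (\ref{bias}), $\|f-K_{4N}*f\|_\iy\le Cn^{-2}\le f(y)/8$. Hence $f(z)\ge f(y)/2$ for $|z-y|\le c/N$. Restricting the integral $Q$ to this interval gives $Q\ge c\,\Phi^r(y)$, which proves (\ref{Pe}). \done

\n\textbf{Proof of Proposition 3.} By duality, $Z=\|\tilde f_n-\E_f\tilde f_n\|_p$ is the supremum of a centered empirical process, indexed by countably many functions that are bounded by $U$ and have second moments at most $V$. The inequality of Talagrand (1996), in the form given by Bousquet (2002), states that, for a universal $C$ and all $t>0$,
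$$\Pb_f\left\{Z>\E_fZ+C\sqrt{t(V+U\,\E_fZ)/n}+CtU/n\right\}\le e^{-t}.$$
Hence there is a sequence $\e_n\to0$ such that, for all $f\in{\cal C}$, the ratio $\|\tilde f_n-f\|_p/\varphi_n$ is stochastically smaller than $c+\e_n(1+Y)$, where $Y$ is standard exponential. Since $l$ is non-decreasing and grows at most exponentially, dominated convergence finishes the proof. \done

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} {\bf36}, 299--303.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it C. R. Math. Acad. Sci. Paris} {\bf334}, 495--500.

Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. {\it Z. Wahrsch. Verw. Gebiete} {\bf47}, 119--137.

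Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm. Math. Phys.} {\bf214}, 547--563.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. {\it Ann. Statist.} {\bf36}, 1127--1155.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $R^d$. {\it Probab. Theory Related Fields} {\bf159}, 479--543.

Guerre, E. and Tsybakov, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. {\it Probab. Theory Related Fields} {\bf112}, 33--51.

Ibragimov, I. A. and Hasminskii, R. Z. (1980). Estimation of distribution density. {\it Zap. Nauchn. Sem. LOMI} {\bf98}, 61--85.

Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. {\it Bernoulli} {\bf10}, 187--220.

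Levit, B. and Stepanova, N. (2004). Efficient estimation of multivariate analytic functions in cube-like domains. {\it Math. Methods Statist.} {\bf13}, 253--281.

Mason, D. M. (2009). Risk bounds for kernel density estimators. {\it Zap. Nauchn. Sem. POMI} {\bf363}, 66--104.

Peetre, J. (1975). On spaces of Triebel--Lizorkin type. {\it Ark. Mat.} {\bf13}, 123--130.

Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. {\it Math. Methods Statist.} {\bf5}, 253--274.

Stepanova, N. (2011). On estimation of analytic density function in $L_p$. arXiv:1110.1904.

Talagrand, M. (1996). New concentration inequalities in product spaces. {\it Invent. Math.} {\bf126}, 505--563.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation.} Springer, New York.
\par\endgroup

\end{document}
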